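# A Small-Space Facility Location Sketch with Constant Cost of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Gribelyuk, Manurangsi and Stemmer showed that an adaptively generated stream can make the Meyerson sketch for online facility location pay $\Theta(\log\Delta/\log\log\Delta)$ times the expected cost of its *oblivious replay*, a fresh run on the same sequence. Here $\Delta$ is the aspect ratio. We show that a different small-space sketch avoids this loss. In every metric space, and against generators that see its whole state, its expected cost is $O(1)$ times that of the Meyerson replay. The sketch assumes a uniform facility price $f$ and a known bound $n$ on the stream length, and it may open facilities at earlier requests that it has stored. With high probability it uses $O((\mathrm{OPT}/f)\log^7 n)$ words.

We prove a more general statement. With $\lambda$ times as much memory, the sketch is within a factor $O(1+\log\lambda)$ of every strategy that knows the stream in advance but opens each request with at most $\lambda$ times Meyerson's probability. The dependence of this factor on $\lambda$ is optimal. With polynomial memory the algorithm is deterministic, and it pays $O(bf)$ whenever Meyerson's rule has probability at least $e^{-b}$ of paying at most $bf$. A padded variant has constant adaptivity gaps and the optimal competitive ratio in small space, which answers a question of Cohen et al.

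## 1 Introduction

In *online facility location* (OFL), requests $x_1,x_2,\dots$ from a metric space $(\mathcal M,d)$ are served as they arrive. The algorithm may open facilities, permanently, at price $f$ each, and each request pays its distance to an open facility. The offline optimum is
$$\mathrm{OPT}(x)=\min_{F\subseteq\mathcal M}\Big(f|F|+\sum_t d(x_t,F)\Big).$$
The best competitive ratio on $n$ requests is $\Theta(\log n/\log\log n)$. It is attained by a deterministic algorithm that uses linear memory [Fot08].

### 1.1 The Meyerson Sketch under Adaptive Inputs

The *Meyerson sketch* [Mey01] opens a request at distance $d$ from its facilities with probability $\min\{1,d/f\}$, and remembers only those facilities. On fixed inputs it has the optimal ratio [Fot08], and on many inputs it does much better. Its ratio is constant in random order [Mey01, KNR23] and degrades gradually as the order becomes less random [Lan18]. Its expected cost on a given sequence is therefore a more demanding benchmark than the worst-case ratio.

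Cohen, Gribelyuk, Manurangsi and Stemmer [CGMS26] used this benchmark to measure robustness. They let a generator choose each request after observing the sketch, and then replay the resulting sequence with fresh coins. They prove that the two expected costs differ by a factor $O(\log\Delta/\log\log\Delta)$, and that this is tight even on the line. Every guarantee for fixed inputs thus transfers to adaptive inputs, but it loses this factor. For example, their bound on the adaptive competitive ratio is the product of $\log\Delta/\log\log\Delta$ and $\log n/\log\log n$. Their lower bound concerns one algorithm, and they ask whether a more robust sketch exists.

> **Question.** Can a small-space sketch, facing an adaptive generator, pay only a constant times what the Meyerson sketch would have paid had the same sequence been fixed in advance?

### 1.2 Overview of the Model and Results

Our generators see all past coins of the sketch, but not the coins of the replay. The sketch knows an upper bound $n$ on the stream length. Like the deterministic algorithm of [Fot08], and unlike the Meyerson sketch, it may open a facility at an earlier request. We write $C^{\mathsf A}$ for its cost and $C^{\mathsf O}$ for the cost of the Meyerson replay on the same sequence.

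**Theorem 1.1 (Constant cost of adaptivity; see Corollary 6.1).** *There is a sketch such that, for every metric space and every adaptive generator,*
$$\mathbb E[C^{\mathsf A}]=O(1)\cdot\mathbb E[C^{\mathsf O}].$$
*With high probability it uses $O((\mathrm{OPT}/f)\log^7 n)$ words.*

So every upper bound on the expected cost of the Meyerson sketch on fixed inputs holds for the new sketch on adaptive inputs, up to an absolute constant. This includes the optimal competitive ratio. The quantity $\mathrm{OPT}/f$ in the space bound is at most twice the expected number of Meyerson facilities.

The proof uses very little about the replay. Call a strategy *$\lambda$-capped* if it opens a request at distance $d$ from its own facilities with conditional probability at most $\lambda d/f$. It may know the whole stream and may decline to open whenever it likes. This class contains the Meyerson sketch at every price above $f/\lambda$, and for $\lambda=1$ it already contains the time-dependent randomized rules of [HJ26].

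**Theorem 1.2 (Clairvoyant benchmarks; see Theorem 2.3 and Corollary 6.2).** *For every $\lambda\ge1$ there is a sketch that, with high probability against every adaptive generator, uses $O(\lambda(\mathrm{OPT}/f)\log^7 n)$ words and pays $O(1+\log\lambda)$ times the expected cost of the best $\lambda$-capped strategy for the realized stream. With $\mathrm{poly}(n)$ words, there is a deterministic algorithm whose cost on every sequence, for every $b>0$, is*
$$O\Big(bf+f\ln\frac1{\Pr[C^{\mathsf O}\le bf]}\Big).$$

The open problem in [CGMS26] is phrased in terms of the *adaptivity gaps* of a sketch, which compare it with its own replay. That version follows as well.

**Corollary 1.3 (see Corollary 6.3).** *If redundant facilities are allowed, there is an $O(\log n/\log\log n)$-competitive sketch whose inflation and deflation gaps, for total cost and for facility count, are $O(1)$. With high probability it uses $O(\log^7 n)$ words per open facility.*

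This variant equalizes its runs by spending more than it needs, and it does not keep the guarantee of Theorem 1.1. We take the Meyerson replay as the main benchmark because overspending cannot help against it.

Finally, two features of Theorem 1.2 are necessary.

**Theorem 1.4 (Lower bounds; see Propositions 7.1 and 7.2).** *On sufficiently long streams, every online algorithm loses a factor $\Omega(\log\lambda)$ against $\lambda$-capped strategies. An algorithm that opens only at the current request loses $\Omega(\log n/(\log\log n)^2)$ against $1$-capped strategies. Both bounds hold for oblivious inputs and unbounded memory.*

**Related work.** With unrestricted memory, a natural way to match Meyerson's *expected* cost is to compute its opening marginals and round them online; see [LPS26] for such rounding. Computing the marginals directly requires the past stream, and they do not capture rare runs or clairvoyant strategies. Work on multiple predictions [ACL+21, AGKP22] competes with solutions assembled from supplied advice, at a loss logarithmic in the amount of advice. Guo et al. [GJK+26] give robust streaming algorithms for Euclidean clustering, where decisions are revocable and the space depends on the dimension.

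Several of our ingredients are borrowed. The density radius is a variant of that of Mettu and Plaxton [MP03]. Opening at the center of a smallest majority ball appears in [Fot08]. The transfer of weight between hypotheses is in the spirit of the share updates of Herbster and Warmuth [HW98]. Lemma 2.2 is a product form of the fair-count identity of [CGMS26].

### 1.3 Technical Overview

The inflation attack of [CGMS26] finds a point that the replay almost surely holds and the adaptive run lacks. It then sends requests that converge to this point, forcing one opening per scale. To resist, a sketch must guess the limit point after a constant number of openings on average.

- **Weighted guesses.** Each facility carries a probability distribution on past requests and sits at its median. When a dense cluster forces a new opening, we restrict the distribution to that cluster and renormalize. The cluster excludes the old median, so the surviving weights typically grow by a constant factor.
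- **New hypotheses.** If a past request at distance $H$ from a facility was a replay center, then the replay probably opened one of the first $f/H$ requests that came much closer. We pass a small amount of weight to those requests.
- **Many openings would predict the replay's coins.** Suppose we open far more facilities than the replay's cost justifies. Then the weights of the replay's actual centers have grown many times, and together they far exceed the probabilities with which those centers were opened. The weights do not depend on the replay's coins, so a first-moment bound rules this out.
- **Small space.** We replace each request by a nearby sampled request and keep only counters. This loses the replay's centers with small probability.

**Roadmap.** Section 2 gives the model and the main theorem, and Section 3 describes the sketch. Section 4 collects charging lemmas, and Section 5 bounds the number of openings. Section 6 derives the corollaries, Section 7 proves the lower bounds, and Section 8 lists open problems.

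## 2 The Model

We scale so that $f=1$ and replace $d$ by the metric $\min\{d,1\}$. A request at truncated distance $1$ is served by opening a facility there and then forgetting that facility. Truncation changes neither $\mathrm{OPT}$ nor the cost of the Meyerson sketch.

Streams are nonempty and have length at most $n$, where $n\ge16$. Put $L=\lceil\log_2n\rceil$ and $\mathcal S=\{1,\frac12,\dots,2^{-L}\}$. A number is *dyadic* if it is an integer power of two, and $\lceil a\rceil_2$ is the least dyadic number that is at least $a$. Write $\ln^+a=\max\{0,\ln a\}$. A *word* holds a point or a real number. All implied constants are absolute.

**Generators.** An *adaptive generator* chooses $x_t$, or halts, as a function of its private randomness and of all coins used by the sketch before step $t$. The *replay* runs the Meyerson sketch on the resulting sequence with independent coins.

**Definition 2.1 (Strategies).** A *strategy* for a fixed sequence $x=(x_1,\dots,x_\tau)$ is any distribution on $(o_1,\dots,o_\tau)\in\{0,1\}^\tau$ with $o_1=1$. Its *centers* are the indices $u$ with $o_u=1$, and $K$ is their number. Let $D_t$ be the distance from $x_t$ to the nearest earlier center, with $D_1=1$. Define
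$$p_t=\Pr[o_t=1\mid o_{<t}],\qquad C=\sum_t\big(o_t+(1-o_t)D_t\big),\qquad J=\sum_{u:\,o_u=1}\ln^+\frac{p_u}{D_u}.$$
The strategy is *$\lambda$-capped* if always $p_t\le\lambda D_t$. For $\lambda=\infty$ we require only that $p_t=0$ when $D_t=0$. Let $\Psi_\lambda(x)$ be the infimum of $\mathbb E[C+J]$ over $\lambda$-capped strategies.

The Meyerson sketch is the strategy $p_t=D_t$, for which $J=0$. Every outcome of a $\lambda$-capped strategy satisfies
$$1\le K\le C,\qquad \sum_tD_t\le C,\qquad J\le K\ln\lambda.\tag{1}$$

**Lemma 2.2 (Product fair count).** *For every fixed set $I$ of indices, $\mathbb E\prod_{v\in I}(o_v/p_v)\le1$, where $0/0=0$.*

*Proof.* Given the earlier decisions, the factor with the largest index has conditional mean at most $1$. Remove it and repeat. ∎

**Theorem 2.3 (Main theorem).** *Let $\lambda\in[1,\infty]$ and $\delta\in(0,1)$. For every metric space and adaptive generator, the sketch of Section 3 satisfies the following with probability at least $1-\delta$, simultaneously for all $t$.*

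1. *Its cost through step $t$ is $O(\Psi_\lambda(x_1,\dots,x_t))$.*
2. *If $\lambda<\infty$, it uses $O\big(\lambda\,\mathrm{OPT}(x_1,\dots,x_t)\log^6n\,\log(n/\delta)\big)$ words.*

*For $\lambda=\infty$ the algorithm is deterministic, uses $\mathrm{poly}(n)$ words, and always satisfies part 1.*

## 3 The Sketch

### 3.1 The Summary

Let $\eta=1/(100\lambda L^2)$ and $\sigma=\eta^{-1}\ln(2n(L+1)/\delta)$. The summary keeps a set $V$ of stored requests. Each index $v$ receives a representative $\tilde x_v\in V$, an error $e_v\in\mathcal S$ and a density radius $r_v\in\mathcal S$. The *apparent distance* from index $v$ to a point $p$ is
$$\hat d(v,p)=e_v+d(\tilde x_v,p).$$
When $x_t$ arrives, the summary does the following.

1. Let $r_t$ be the least $r\in\mathcal S$ such that at least $1/r$ indices $v<t$ have $\hat d(v,x_t)\le r$. If there is none, let $r_t=1$.
2. Add $x_t$ to $V$ with probability $\min\{1,\sigma r_t\}$.
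3. Let $\tilde x_t$ be a nearest point of $V$, and let $e_t$ be the least element of $\mathcal S$ that is at least $d(x_t,\tilde x_t)$.

The triple $(\tilde x_v,e_v,r_v)$ is the *class* of $v$. We store only $V$ and the size of each class. Step 2 is the only randomized step of the sketch, and for $\lambda=\infty$ it stores every request.

We have $e_v\le r_v$, and we use the following inequalities freely:
$$d(x_v,p)\le\hat d(v,p)\le d(x_v,p)+2e_v,\qquad |\hat d(v,p)-\hat d(v,q)|\le d(p,q)\le\hat d(v,p)+\hat d(v,q).$$

**Lemma 3.1 (Sampling).** *With probability at least $1-\delta$, both of the following hold.*

- **(E1)** *For every $p\in\mathcal M$ and $\rho\in\mathcal S$, the indices $v$ with $d(x_v,p)\le\rho$ and $e_v>4\rho$ satisfy $\sum r_v\le\eta$.*
- **(E2)** *At every time $t$, $|V|\le2\sigma\sum_{v\le t}r_v+\ln(2/\delta)$.*

*For $\lambda=\infty$ there are no indices as in (E1).*

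*Proof.* If $\lambda=\infty$, every $e_v$ equals $2^{-L}$. Assume $\lambda<\infty$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $a$ with probability at most $1/a$.

Fix $i$ and $\rho$, and consider the steps $v\ge i$ with $d(x_v,x_i)\le2\rho$. Whether a step is one of these is determined before its coin is drawn, and so is $r_v$. Multiply the indicator that none of these steps has yet been stored by $\exp(\sigma\sum r_v)$, summing over those seen so far. This is a supermartingale. Hence the sum exceeds $\eta$ with none of them stored with probability at most $e^{-\sigma\eta}$. A union bound over $i$ and $\rho$ costs $\delta/2$.

Given $p$, let $i$ be the first index with $d(x_i,p)\le\rho$. Every request within $\rho$ of $p$ is among the steps above. Once one of those steps is stored, such requests have error at most $4\rho$. This proves (E1).

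For (E2), apply Ville's inequality to $\exp\big(|V|-(e-1)\sum_{v\le t}\min\{1,\sigma r_v\}\big)$. ∎

**Lemma 3.2 (Packing).** *Assume (E1). For $p\in\mathcal M$ and $\rho\in\mathcal S$, at most $1/(8\rho)$ indices have $d(x_v,p)\le\rho$ and $r_v>16\rho$. Moreover, on every prefix,*
$$\sum_vr_v=O(L\cdot\mathrm{OPT}),\qquad\sum_ve_v=O(\mathrm{OPT}).$$

*Proof.* By (E1), at most $1/(16\rho)$ of these indices have $e_v>4\rho$. Let $t$ be the last of the others. Each earlier one has $\hat d(v,x_t)\le10\rho$. Since $r_t>16\rho$, there are fewer than $1/(16\rho)$ earlier ones. This proves the first claim.

Let $d_v^*$ be the distance from $x_v$ to its optimal facility, and let $m_v=\max\{d_v^*,2^{-L}\}$. Then $\sum m_v\le2\,\mathrm{OPT}$, so it suffices to consider indices with $r_v>32m_v$ in the first sum and $e_v>8m_v$ in the second.

For the first sum, group the indices by optimal facility and by $\rho=r_v/32$. By the first claim, each group contributes at most $4$. For the second sum, group them by optimal facility and by $\rho=e_v/8$. By (E1) and $e_v\le r_v$, each group contributes at most $\eta$. In both cases there are at most $(L+1)\mathrm{OPT}$ groups. ∎

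### 3.2 The Facility Tree

The facilities that the sketch remembers form a rooted tree $F$, and we call them *nodes*. The word *center* always refers to the strategy being compared with. A node $z$ has:

- a creation time $t_z$ and a *trigger* $\xi_z=x_{t_z}$;
- a dyadic radius $R_z$ and a *ball* $B_z=\{v:\hat d(v,\xi_z)\le R_z\}$, which is a set of indices and includes later arrivals;
- a weight vector $\pi_z$ on $B_z$, of total mass $0$ or $1$.

The root is opened at $x_1$, with $t_z=1$, $R_z=4$ and $\pi_z=0$.

For integers $g$, put $\varphi(2^g)=(1+|g|)^{-2}$. Note that $\sum_g\varphi(2^g)<3$. For a node $w$ and a scale $s\in\mathcal S$, the *early arrivals* up to time $t$ are
$$A^t_{w,s}=\{v\le t:\ v\in B_w,\ \hat d(v,w)\le s,\ r_v>4s\}.$$

**The weights $\mu^t_w$.** Start from $\mu=\pi_w$. For each $s\in\mathcal S$, from largest to smallest, add to $\mu(v)$, for every $v\in A^t_{w,s}$, the amount
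$$\frac s{16}\Big(\varphi(R_w/s)+\sum_{v':\,\hat d(v',w)>s}\mu(v')\,\varphi\big(\lceil\hat d(v',w)\rceil_2/s\big)\Big).\tag{2}$$
The result is $\mu^t_w$. A weight $\mu(v')$ that is read at scale $s$ does not change at that scale or at any smaller one.

**Step $t\ge2$.** Update the summary and let $a_t=d(x_t,F)$. If $r_t\le2^{-14}a_t$, create a node $y$ with trigger $x_t$ as follows.

1. Let $R_y$ be dyadic with $a_t/32<R_y\le a_t/16$. Then $r_t\le R_y/512$.
2. The parent of $y$ is the most recent node $w$ with $d(x_t,\xi_w)+R_y\le R_w$. The root always qualifies, and $B_y\subseteq B_w$.
3. Let $\kappa_y=\mu^t_w(B_y)$. Let $\pi_y$ be the restriction of $\mu^t_w$ to $B_y$, divided by $\kappa_y$. If $\kappa_y=0$, let $\pi_y=0$.
4. Open $y$ at a point $q\in V$ with $d(q,x_t)\le R_y/8$. Choose $q$ to minimize the least $\rho$ for which $\pi_y\{v:\hat d(v,q)\le\rho\}>\frac12$. If $\pi_y=0$, choose any such $q$.

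A candidate $q$ exists because some index has $\hat d(v,x_t)\le r_t$. Whether or not a node is created, $x_t$ is then served at cost at most $a_t$.

*Proof of Theorem 2.3, part 2.* Every formula above depends on an index only through its class and its weight. It therefore suffices to keep weights summed over classes. By (E2) and Lemma 3.2,
$$|V|=O\big(\lambda L^3\log(n/\delta)\,\mathrm{OPT}\big).$$
There are $O(L^2|V|)$ classes. By Lemma 3.4(i) and (ii) below, there are at most $|V|$ nodes and each class lies in $O(L)$ balls. The total is $O(L^3|V|)$ words. ∎

### 3.3 Properties of the Tree

**Lemma 3.3 (Mass).** *The weights $\mu^t_w$ are nondecreasing in $t$, and $\mu^t_w-\pi_w$ has total mass at most $1/10$.*

*Proof.* The sets $A^t_{w,s}$ grow with $t$, which gives monotonicity. The last index $v$ of $A^t_{w,s}$ has $r_v>4s$, and all the others are within apparent distance $2s$ of $x_v$. Hence $|A^t_{w,s}|\le1/(4s)$. Summing (2), the added mass $m$ satisfies $m\le\frac3{64}(2+m)$. So $m\le6/61$. ∎

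**Lemma 3.4 (Geometry).** *Let the node $y$ be created after the node $z$.*

- (i) *$d(\xi_y,z)\ge16R_y$ and $d(y,z)\ge15R_y$. If $R_y=R_z$, then also $d(\xi_y,\xi_z)\ge15R_y$.*
- (ii) *If $B_y\cap B_z\neq\emptyset$, then $R_y\le R_z/8$.*
- (iii) *If some $v\in B_y$ has $\hat d(v,\xi_z)\le R_z/2$, then $z$ is an ancestor of $y$.*
- (iv) *If some $v\in B_y$ has $v\le t_z$ and $\hat d(v,\xi_z)\le R_z/8$, then $\pi_z(B_y)\le1/2$.*
- (v) *If $v>t_y$, $s\in\mathcal S$, $s\ge R_y$ and $d(x_v,\xi_y)\le2s$, then $r_v\le4s$.*

*Proof.* Part (i) follows from steps 1 and 4.

For (ii), we have $16R_y\le d(\xi_y,z)\le R_y+\frac98R_z$.

For (iii), part (ii) gives $d(\xi_y,\xi_z)+R_y\le R_z/2+2R_y\le R_z$. So the parent of $y$ is either $z$ or a node later than $z$ whose ball contains $v$. Now use induction on $t_y$.

For (iv), suppose that $\pi_z(B_y)>1/2$. The point $\tilde x_v$ was a candidate location for $z$, and all of $B_y$ is within apparent distance $2R_y$ of it. So more than half of $\pi_z$ is within apparent distance $2R_y$ of $z$. These two majorities share an index. Hence $d(\xi_y,z)\le3R_y$, contradicting (i).

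For (v), put $r=r_{t_y}\le s$. At least $1/r$ indices before $t_y$ are within apparent distance $r$ of $\xi_y$. They are all within apparent distance $4s$ of $x_v$. ∎

## 4 Charging Lemmas

In Sections 4 and 5 we fix a prefix $x_1,\dots,x_\tau$ and an execution of the sketch on it that satisfies (E1). The tree, its size $M=|F|$, and the final weights $\mu_w=\mu^\tau_w$ are then constants. We also fix a $\lambda$-capped strategy for this prefix. **All remaining randomness belongs to the strategy.** Statements without an expectation hold for each of its outcomes.

For a center $u$, let $s_u$ be the largest dyadic number that is at most $\min\{r_u,D_u\}/16$. Distinct centers satisfy
$$d(x_u,x_{u'})\ge16\min\{s_u,s_{u'}\}.\tag{3}$$

**Lemma 4.1 (Few branchings).** *Let $X$ be a finite set of points and let $b\ge2$. For each dyadic $s$, let $W_s\subseteq X$ have pairwise distances at least $s/b$. Suppose that each point of $W_s$ has a point of $X$ at a distance in $[s/b,bs]$. Then $\sum_s|W_s|=O(|X|\log b)$.*

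*Proof.* Let $\mathrm{cov}(\rho)$ be the least size of a subset of $X$ that has every point of $X$ within distance $\rho$. Take an optimal such cover for $\rho=s/(3b)$, and join two of its points if they are within $2bs$ of each other. The points of $W_s$ have distinct representatives in the cover, and none of these is isolated.

In each nontrivial component, two-color a spanning tree and delete the larger color class. What remains is a cover of radius $3bs$. Thus
$$|W_s|/2\le\mathrm{cov}(s/(3b))-\mathrm{cov}(3bs).$$
The sum over dyadic $s$ splits into $O(\log b)$ telescoping sums, each at most $|X|$. ∎

**Lemma 4.2 (Late openings).** *The centers with $D_u\ge4r_u$ satisfy $\sum D_u/r_u\le2C$. Consequently, summing over all centers,*
$$\sum_u\log_2(D_u/s_u)=O(C).$$

*Proof.* Such a center $u$ has at least $1/r_u$ earlier requests $x_v$ within distance $D_u/4$. Each of them has $D_v\ge\frac34D_u$. Charge $D_u$ to each.

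If $u<u'$ both charge $v$, then $D_{u'}\le(D_u+D_{u'})/4$, so $D_{u'}\le D_u/3$. Hence $v$ is charged at most $2D_v$ in total, and (1) gives the first claim. The second follows from $D_u/s_u\le32\max\{1,D_u/r_u\}$. ∎

Next we bound the effect of summary errors. There are two kinds of *probe*: the pairs $(w,s)$ with $w$ a node, $s\in\mathcal S$ and $s\le R_w$; and the pairs $(\xi_z,R_z/128)$ with $z$ a nonroot node. A probe $(p,\rho)$ is *bad* if some center $u$ has $d(x_u,p)\le\rho$ and $e_u>4\rho$. Let $N$ be the number of bad probes.

**Lemma 4.3 (Bad probes).** $\mathbb E[N]\le M/50+8\,\mathbb E[C]$.

*Proof.* If $\lambda=\infty$, then $N=0$. Otherwise, index $v$ becomes a center with $D_v\le Lr_v$ with probability at most $\lambda Lr_v$. By (E1), such centers make a given probe bad with probability at most $\lambda L\eta$. There are at most $2LM$ probes, so they contribute at most $M/50$ in expectation.

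By Lemma 4.2, at most $2C/L$ centers have $D_u>Lr_u$. By Lemma 3.4(i), probes of the same kind and the same radius $\rho$ are more than $2\rho$ apart. So each of these centers makes at most $2(L+1)$ probes bad. ∎

**Lemma 4.4 (Service cost).** *The total cost of the sketch is $O(C+M)$.*

*Proof.* Steps that create nodes cost at most $2M$ in total. Consider any other step with $a_t>0$, and choose a dyadic $\rho$ with $2^{18}\rho\le a_t<2^{19}\rho$. Since no node was created, $r_t>16\rho$. Steps with $\rho<2^{-L}$ cost $O(1)$ in total. Steps with $D_t>\rho/4$ cost $O(C)$ in total, by (1).

Among the remaining requests with a given $\rho$, choose a maximal set with pairwise distances greater than $\rho$. By Lemma 3.2, each chosen request accounts for at most $1/(8\rho)$ requests, and hence for $O(1)$ cost.

Each chosen request has a center within $\rho/4$. These centers are at least $\rho/2$ apart, and each has a node at a distance in $[\rho,2^{20}\rho]$. Apply Lemma 4.1 to the set of all centers and nodes. It shows that $O(K+M)$ requests are chosen over all $\rho$. ∎

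## 5 Robustness Guarantee

It remains to prove that $M=O(\mathbb E[C+J])$. We assign to each center a path in the tree along which its weight grows, and we show that these paths cover most nodes.

### 5.1 Routes

The *line* of a center $u$ is the path from the root to the most recent node whose ball contains $u$. All balls on the line contain $u$, and the radii strictly decrease along it. By Lemma 3.4(iii), the line contains every node $z$ with $\hat d(u,\xi_z)\le R_z/2$. In particular, it contains every $z$ with $\hat d(u,z)\le R_z/4$.

The *tail* of $u$ consists of the nodes on its line with $R_z<s_u$. By (3), a node lies in at most one tail. If $z$ is in the tail of $u$, then
$$u\le t_z,\tag{4}$$
since otherwise Lemma 3.4(v) would give $r_u\le4R_z<4s_u$.

We say that $u$ is *anchored* at the node $w$ if
$$R_w\ge s_u\qquad\text{and}\qquad\hat d(u,w)\le s_u/4.$$
In that case $w$ is on the line of $u$. Any later node $y$ on the line satisfies $16R_y\le d(\xi_y,w)\le R_y+s_u/4$, so
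$$R_y\le s_u/60\qquad\text{and}\qquad d(\xi_y,w)\le s_u/2.\tag{5}$$
Thus the anchor is unique, and the nodes after it on the line are exactly the tail.

The *route* of $u$ is its anchor, if it has one, followed by its tail. A center with no anchor and a nonempty tail is *free*.

Suppose that $u$ is anchored at $w$, and that another center $u'$ has $w$ on its route and $s_{u'}\ge s_u$. By (3),
$$\hat d(u',w)\ge15s_u.\tag{6}$$
If $u'$ is also anchored at $w$, this gives $s_{u'}\ge60s_u$. If $w$ is in the tail of $u'$, then $s_{u'}>R_w\ge s_u$. So the centers whose routes contain $w$ have distinct values of $s_u$. Order them by decreasing $s_u$. By (6), their apparent distances to $w$ decrease in this order.

For an anchored center $u$, the *predecessor* $u^-$ is the center just before it in the order at its anchor, if there is one. For every center with a nonempty route, define
$$H_u=\begin{cases}\lceil\hat d(u^-,w)\rceil_2&\text{if $u$ is anchored at $w$ and has a predecessor,}\\ \text{the radius of the first node of its route}&\text{otherwise.}\end{cases}$$
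The *lag* of $u$ is $g_u=|\log_2(H_u/s_u)|$. It determines the factor $\varphi$ with which $u$ receives weight in (2).

Call a node $z$ *productive* if it lies in the tail of a center $u$ with $\hat d(u,\xi_z)\le R_z/8$.

**Lemma 5.1 (Most nodes are productive).** *All but $O(C)+N$ nodes are productive.*

*Proof.* Let $z$ be a nonroot node, and write $R=R_z$.

Suppose that no center is within $R/256$ of $\xi_z$. At least $512/R$ indices $v$ have $\hat d(v,\xi_z)\le R/512$, and each of them has $D_v\ge R/512$. Charge $R/512$ to each. By Lemma 3.4(ii), an index $v$ is charged at most $2D_v$ in total. So there are at most $2C$ such nodes.

Otherwise, choose a center $u'$ within $R/256$ of $\xi_z$. Suppose that another center lies at a distance in $(R/256,R]$ from $x_{u'}$. The centers chosen for different nodes of radius $R$ are at least $14R$ apart. Lemma 4.1, applied to the centers alone, bounds the number of such nodes by $O(K)$.

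In the remaining case, let $u$ be the earliest center within $R/256$ of $x_{u'}$. Then $D_u\ge R/2$ and $d(x_u,\xi_z)\le R/128$. Unless the probe $(\xi_z,R/128)$ is bad, we get
$$\hat d(u,\xi_z)\le R/128+R/16\le R/8.$$
So $z$ is on the line of $u$, and it is productive unless $s_u\le R\le2D_u$. For each $u$, this exception covers at most $\log_2(D_u/s_u)+2$ nodes. Lemma 4.2 completes the proof. ∎

**Lemma 5.2 (Total lag).** $\sum_ug_u\le O(C+M)+N$.

*Proof.* **Free centers.** Let $u$ be free, and let $z$ be the first node of its tail. We claim that for every dyadic $s\in[2R_z,s_u/8]$, some node lies at a distance in $(s,512s]$ from $x_u$.

Suppose not. Let $y$ be the earliest node within $s$ of $x_u$; one exists because $z$ is such a node. Since $e_u\le R_z$, we have $\hat d(u,y)\le2s\le s_u/4$. If $y$ is not the root, all older nodes are farther than $512s$ from $x_u$, so
$$32R_y>a_{t_y}\ge511s-R_y/8.$$
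Thus $R_y\ge8s$, which also holds if $y$ is the root. It follows that $y$ is on the line of $u$, before $z$. Hence $R_y\ge s_u$, and $u$ is anchored at $y$. This contradiction proves the claim.

By (3), the centers that occur for a given $s$ are at least $128s$ apart. Each free center occurs for at least $g_u-3$ values of $s$. Lemma 4.1, applied to centers and nodes, bounds their total lag by $O(K+M)$.

**Anchored centers.** If $u$ is anchored at $w$, assign to it the probes $(w,s)$ with $s_u\le s\le H_u/128$. These are indeed probes, because $s_u\ge4e_u$ and $H_u\le2R_w$. There are at least $g_u-6$ of them. No probe is assigned twice, since the next center at $w$ has $H\le s_u/4$. It remains to count the assigned probes.

At most $N$ of them are bad. By Lemmas 3.4(i) and 4.1, $O(K+M)$ of them have a center at a distance in $(s,2s]$ from $w$.

For any other assigned probe, let $u'$ be the earliest center within $s$ of $w$; one exists because $u$ is such a center. Then $D_{u'}\ge s$ and $\hat d(u',w)\le9s\le R_w/4$.

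We claim that $s_{u'}<64s$. Suppose otherwise. If $s_{u'}\le R_w$, then $u'$ is anchored at $w$. If $s_{u'}>R_w$, then $w$ is in the tail of $u'$. In both cases $u'$ comes before $u$ in the order at $w$. So $u$ has a predecessor and $H_u\le16s$, which contradicts $s\le H_u/128$.

Therefore $s_{u'}/64<s\le D_{u'}$. The pair $(u',s)$ determines $w$, by Lemma 3.4(i). By Lemma 4.2 there are $O(C)$ such pairs. ∎

### 5.2 The Weight of the Centers

**Histories.** For the analysis, we record where weight comes from. A *history* is a finite sequence of indices. When (2) is added to $v$, credit its first term to the history $(v)$. Credit the part that arises from a history $h$ ending in $v'$ to the extended history $hv$. When a child is created, keep the histories whose last entry is in its ball, and divide their weights by $\kappa_y$. The weight of an index is then the total weight of the histories ending in it.

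For a sequence $h$, let $\mu^t_w[h]$ be the total weight of the histories that have $h$ as a suffix. By Lemma 3.3, for every $m\ge1$,
$$\sum_{|h|=m}\mu_w[h]\le1.1.\tag{7}$$

**Threads.** Let $u$ be anchored at $w$ and have a predecessor $u^-$. If the route of $u^-$ ends at $w$, we *link* $u^-$ to $u$. Otherwise that route continues along an edge $w\to y$, and we say that $u$ *forks* from this edge.

Each center has at most one incoming and one outgoing link, and $s_u$ decreases along links. So the links partition the centers with nonempty routes into sequences, which we call *threads*. Let $h_u$ be the initial part of the thread of $u$, ending with $u$.

Put
$$\alpha_u=\frac{s_u}{64(1+g_u)^2}.$$
We define a number $W(u,z)$ for each node $z$ on the route of $u$. At the first node $w$ of the route,
$$W(u,w)=\alpha_u\cdot\begin{cases}1&\text{if $u$ has no predecessor,}\\ W(u^-,w)&\text{if $u^-$ is linked to $u$,}\\ \kappa_y&\text{if $u$ forks from $w\to y$.}\end{cases}$$
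Along each edge $z\to y$ of the route, $W(u,y)=W(u,z)/\kappa_y$. The proof below also shows that these divisors are positive.

**Lemma 5.3 (Weight along a route).** *Let $z$ be on the route of $u$. Let $t$ be the creation time of the next node on that route, or $t=\tau$ if there is none. Then $\mu^t_z[h_u]\ge W(u,z)>0$.*

*Proof.* We use induction, in order of decreasing $s_u$ and then along the route. The bound passes from a node to the next by step 3 of the construction, because the ball of the next node contains $u$. So consider the first node $w$.

We have $s_u\in\mathcal S$, $u\in B_w$ and $r_u>4s_u$. Also $\hat d(u,w)\le s_u$; for a free center this follows from $\hat d(u,w)\le\frac98R_w$ and $R_w\le s_u/2$. Hence $u\in A^\tau_{w,s_u}$.

If $u$ is free, then $u\le t$ by (4). The first term of (2) at scale $s_u$ gives the bound.

Now let $u$ be anchored. For every $s\ge s_u$ we have $A^t_{w,s}=A^\tau_{w,s}$. Indeed, by (5) and Lemma 3.4(v), an index $v>t$ with $\hat d(v,w)\le s$ has $r_v\le4s$. The computations of $\mu^t_w$ and $\mu_w$ therefore agree through scale $s_u$. It suffices to bound the credit given at that scale in the computation of $\mu_w$.

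- If $u$ has no predecessor, use the first term of (2).
- If $u^-$ is linked to $u$, then $\hat d(u^-,w)>s_u$ by (6). Histories ending in $h_{u^-}$ contribute at least $\alpha_u\,\mu_w[h_{u^-}]\ge\alpha_uW(u^-,w)$.
- If $u$ forks from $w\to y$, then $u^-\in B_y$. By Lemma 3.4(i), the apparent distances from indices of $B_y$ to $w$ differ by a factor of at most $17/15$. So every $v\in B_y$ has $\hat d(v,w)>s_u$ and $\lceil\hat d(v,w)\rceil_2\le2H_u$. These indices contribute at least
$$\frac{s_u}{16(2+g_u)^2}\,\mu_w(B_y)\ge\alpha_u\kappa_y,$$
where we used monotonicity in time. ∎

For a thread $h$, let $W_h$ be the value of $W$ for its last center at the last node of that center's route.

**Lemma 5.4 (Growth).** *If $P$ nodes are productive, then*
$$\sum_{\text{threads }h}\ln W_h\ \ge\ \sum_u\ln\alpha_u+\frac P2-K-\frac M{10},$$
*where the sum on the right is over the centers with nonempty routes.*

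*Proof.* The product of the $W_h$ contains each $\alpha_u$ once. It contains a factor $1/\kappa_y$ for each route edge $z\to y$, except that this factor cancels if a center forks from the edge. At most one center forks from any edge. The head of a route edge is a tail node, so there are at most $M$ route edges. By Lemma 3.3, each remaining factor has logarithm at least $-\ln1.1>-1/10$.

Suppose that $z$ is productive for $u$ and that the route of $u$ continues to $y$. By (4) and Lemmas 3.3 and 3.4(iv), $\kappa_y\le0.6$. So $\ln(1/\kappa_y)>1/2$. There are at least $P-K$ such edges, and at most $K$ of them are cancelled. ∎

### 5.3 Proof of the Cost Bound

Define
$$Z=\sum_{w\in F}\ \sum_h\ \mu_w[h]\prod_{v\in h}\frac{o_v}{2p_v},$$
where $h$ ranges over all nonempty sequences of distinct indices. The coefficients $\mu_w[h]$ are constants. By Lemma 2.2 and (7),
$$\mathbb E[Z]\le M\sum_{m\ge1}1.1\cdot2^{-m}=1.1\,M.\tag{8}$$

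For a thread $h$, put $Y_h=W_h/\prod_{u\in h}(2p_u)$. By Lemma 5.3, $\sum_hY_h\le Z$. Since $\ln Y\le Y/100+5$ for all $Y>0$, Lemma 5.4 gives
$$\frac P2\le\frac M{10}+\frac Z{100}+6K+\sum_u\ln\frac{2p_u}{\alpha_u}.\tag{9}$$
Each term of the last sum equals
$$\ln128+\ln\frac{p_u}{D_u}+\ln\frac{D_u}{s_u}+2\ln(1+g_u).$$
The first three parts sum to at most $J+O(C)$, by Lemma 4.2. For the fourth, use $2\ln(1+g)\le\varepsilon g+O_\varepsilon(1)$ with a small absolute constant $\varepsilon$. By Lemma 5.2, these parts sum to at most $(M+N)/100+O(C)$.

Substituting these bounds and $P\ge M-N-O(C)$ into (9), we obtain
$$0.39\,M\le0.01\,Z+0.51\,N+J+O(C).$$
Now take expectations. By (8) and Lemma 4.3, the terms in $Z$ and $N$ contribute at most $0.03\,M+O(\mathbb E[C])$. Therefore $M=O(\mathbb E[C+J])$.

By Lemma 4.4, the cost of the sketch is also $O(\mathbb E[C+J])$. The event (E1) depends on neither the prefix nor the strategy. Taking the infimum over strategies completes the proof of Theorem 2.3. ∎

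## 6 Consequences

The first statement of Theorem 1.2 follows from Theorem 2.3 and (1).

**Corollary 6.1 (Transfer of oblivious guarantees).** *Take $\lambda=1$ and $\delta=n^{-2}$. For every adaptive generator, $\mathbb E[C^{\mathsf A}]=O(\mathbb E[C^{\mathsf O}])$. In particular, if the Meyerson sketch has expected cost at most $\Phi(x)$ on every fixed sequence $x$, then $\mathbb E[C^{\mathsf A}]=O(\mathbb E[\Phi(X)])$, where $X$ is the generated stream.*

*Proof.* We have $\Psi_1(X)\le\mathbb E[C^{\mathsf O}\mid X]$. Each step costs at most $2$, so the failure event contributes at most $2n\delta\le1\le\mathbb E[C^{\mathsf O}]$. ∎

The Meyerson sketch has expected cost $O(\log n/\log\log n)\cdot\mathrm{OPT}$ on every fixed sequence of length at most $n$ [Fot08]. So the new sketch has this competitive ratio against adaptive generators.

**Corollary 6.2 (Matching lucky runs).** *The deterministic algorithm with $\lambda=\infty$ pays $O\big(b+\ln(1/\Pr[C^{\mathsf O}\le b])\big)$ on every sequence, for every $b>0$.*

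*Proof.* Assume that $q=\Pr[C^{\mathsf O}\le b]$ is positive. As the strategy, take the law of the Meyerson sketch conditioned on this event. Its relative entropy with respect to the unconditioned law is $\ln(1/q)$. By the chain rule, this equals $\mathbb E\sum_t\mathrm{kl}(p_t\|D_t)$, where $\mathrm{kl}$ is the binary relative entropy.

We have $\mathrm{kl}(p\|D)\ge0$ and $\mathrm{kl}(p\|D)\ge p\ln(p/D)-p$. Hence
$$\mathbb E[J]=\mathbb E\sum_tp_t\ln^+\frac{p_t}{D_t}\le\ln(1/q)+\mathbb E[K].$$
Since $K\le C\le b$ under this strategy, $\Psi_\infty\le2b+\ln(1/q)$. ∎

The *inflation gap* of a sketch is the supremum, over generators, of its expected adaptive cost divided by the expected cost of its own replay. The *deflation gap* is the supremum of the reciprocal. The gaps for the facility count are defined in the same way.

**Corollary 6.3 (Constant adaptivity gaps).** *Allow several facilities to be opened at one location. There is an $O(\log n/\log\log n)$-competitive sketch whose inflation and deflation gaps, for cost and for count, are $O(1)$. With probability at least $1-n^{-2}$, it uses $O(k\log^7n)$ words whenever it has $k$ open facilities.*

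*Proof.* Run the sketch with $\lambda=1$ and $\delta=n^{-2}$. After each step, compute from the summary
$$E_t=\min_{\emptyset\ne G\subseteq V}\Big(|G|+\sum_{v\le t}\min_{q\in G}\hat d(v,q)\Big).$$
Write $\mathrm{OPT}_t$ for the optimum of the prefix. Since apparent distances dominate true ones, $E_t\ge\mathrm{OPT}_t$.

Move each optimal facility to its nearest stored point. Index $v$ is then served at apparent distance at most $3e_v+2d_v^*$. By Lemma 3.2, (E1) implies $E_t=O(\mathrm{OPT}_t)$.

Let $\beta=\ln n/\ln\ln n$. After step $t$, open redundant facilities until the count is at least $\beta E_t$. These facilities are counted but never used. The cost and the count are always at least $\beta\,\mathrm{OPT}$. They are $O(\beta\,\mathrm{OPT})$ on the event of Lemma 3.1, and $O(\beta n)$ otherwise.

Both expectations are therefore $\Theta(\beta\,\mathbb E[\mathrm{OPT}])$. The same argument applies to an independent replay of this sketch, so the gaps are $O(1)$. The space bound follows from $k\ge\mathrm{OPT}_t$. ∎

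## 7 Lower Bounds

Both constructions are distributions over fixed sequences. They apply to randomized algorithms with unbounded memory. The first adapts the tree construction of [Fot08].

**Proposition 7.1.** *Let $\lambda=2^h$ for an integer $h\ge2$. There is a distribution over sequences, each with a $\lambda$-capped strategy of cost at most $4$, on which every online algorithm has expected cost at least $(h-1)/2$.*

*Proof.* The space consists of a hub and the leaves $\{0,1\}^h$. Every leaf is at distance $1/\lambda$ from the hub. Two leaves whose longest common prefix has length $i<h$ are at distance $\varepsilon_i=h^{-i}/\lambda$.

Choose a leaf $\ell$ uniformly at random. Request the hub, and then all leaves in a fixed order. In phase $i=1,\dots,h$, request the leaf $\ell_1\cdots\ell_i0\cdots0$ exactly $1/\varepsilon_{i-1}$ times.

The strategy opens the hub and the first copy of $\ell$. The cap allows the latter with probability $1$. The other leaves cost at most $1$ in total, and each phase costs at most $1/h$.

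Now consider an online algorithm at the end of phase $i<h$. If it has no facility with prefix $\ell_1\cdots\ell_i$, it paid at least $1$ in routing during the phase. Otherwise, with probability at least $1/2$, such a facility disagrees with $\ell$ in bit $i+1$. The facilities counted in this way for different $i$ are distinct. ∎

**Proposition 7.2.** *Let $m=2^h$ for an integer $h\ge4$. There is a distribution over sequences of length $n=m^{\Theta(m)}$ on the real line, each with $\Psi_1=O(\log m)$, on which every algorithm that opens only at the current request has expected cost at least $m/4$.*

*Proof.* Let $\varepsilon=m^{-2}$, and let $y_i=\varepsilon^i$ for $1\le i<2m$. View the indices as a binary tree in which $i$ has children $2i$ and $2i+1$. Choose a leaf $\ell$ uniformly at random.

Request $y_1$. In phase $i=1,\dots,m-1$, alternate between $y_{2i}$ and $y_{2i+1}$, requesting each $m\varepsilon^{-i}$ times. Then, in round $j=1,\dots,m$, request $y_\ell+\varepsilon^{2m+j}$ exactly $\varepsilon^{-(2m+j-1)}$ times.

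**The strategy.** It follows the path from $1$ to $\ell$. In a phase $i$ on this path, it uses Meyerson's probability on copies of the next path point, and it declines all other requests. This probability is at least $\varepsilon^i/2$, and each request costs at most $\varepsilon^i$ until the opening. So the expected cost up to and including the opening is $O(1)$.

The phase ends without an opening with probability at most $e^{-m/2}$. In that event the strategy switches to Meyerson's rule, which costs $O(1)$ per distinct location in expectation, and so $O(m)$ in total.

Apart from this event, every other request in a phase $i$ is served at cost at most $\varepsilon^{i+1}$, because the strategy holds some $y_c$ with $c>i$. These requests cost at most $2m^2\varepsilon=2$ in total. Each round costs at most $\varepsilon$. The expected total is $O(h)$.

**The algorithm.** The phases reveal nothing about $\ell$. If the algorithm holds at least $m/2$ leaves when they end, it has already paid $m/2$. Otherwise it lacks $y_\ell$ with probability at least $1/2$, and it cannot open that point later.

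In that case, when round $j$ begins, all its facilities are at distance at least $\varepsilon^{2m+j-1}/2$ from the requested point. So it pays at least $1/2$ in every round. ∎

## 8 Discussion and Open Problems

**Opening on arrival.** Proposition 7.2 shows that opening at earlier requests is needed to compete with clairvoyant strategies. It does not show this for the Meyerson replay alone.

*Open Problem 1.* Can a small-space sketch that opens only at the current request achieve $\mathbb E[C^{\mathsf A}]=O(\mathbb E[C^{\mathsf O}])$ against generators that see its state?

**One sketch for both benchmarks.** Corollaries 6.1 and 6.3 are achieved by different sketches.

*Open Problem 2.* Can one small-space sketch have constant adaptivity gaps and also stay within a constant factor of the Meyerson replay?

**Memory.** We have not optimized the constants, which are large, or the power of $\log n$. The proof also uses the exact triangle inequality, whereas [CGMS26] covers semi-metrics.

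*Open Problem 3.* Does Theorem 1.1 hold with $O(1)$ words per Meyerson facility, and without knowledge of $n$?
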